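# Degree Limits of Random Walk Network Models and Yule Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the degree sequence theorem of Bloem-Reddy and Orbanz for size-biased random walk graphs. Observed on an independent random clock, the degree of a vertex is a Yule process. This replaces the multivariate moment martingales of the original argument. The theorem also needs a correction. Its convergence statement holds for all parameters, but its Mittag–Leffler representation and moment formula hold if and only if the model cannot create self-loops; in particular, they fail for Poisson walk lengths when $\alpha<1$. We prove each assertion on the entire parameter range where it is true. The companion theorem on the degree distribution is proved as stated, by one second-moment estimate.

## 1. Introduction

We study vertex degrees in a network model due to Bloem-Reddy and Orbanz [4]. A multigraph gains one edge per step. The first end of the edge is chosen proportionally to degree, and the second end is

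- a new vertex, with probability $\alpha$, or else
- the endpoint of a random walk from the first end, whose length has law $P$.

The main theoretical result of [4], Theorem 3.4, describes the limiting degree sequence. It asserts that the scaled degrees converge almost surely, represents each limit as a product of a Mittag–Leffler and a beta variable, and computes its moments.

*Background.* The proof in [4], the only one we know of, adapts a method of Móri [9]. It builds a martingale for each finite list of vertices and real exponents. These martingales are normalized by random products of walk probabilities, whose asymptotics must be determined, and are then bounded in $L_2$ to pass to the limit.

None of this is needed. If there are no self-loops, a degree grows by zero or one in each step, so its conditional mean determines its dynamics. A time change then identifies the limit $\xi$ of a vertex born at time $s$:
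$$\gamma_s^{\,1-\alpha/2}\,\xi\ \text{ is a standard exponential variable,}$$
where $\gamma_s$ is an independent gamma variable of shape $s$. All the formulas follow from this identity.

If self-loops can occur, the formulas are false. The theorem can therefore not be proved in the generality claimed in [4], and we determine exactly when it holds.

*Article overview.* Section 2 fixes the model, and Section 3 states the results:

- The scaled degree sequence converges for all $\alpha$ and $P$. The representation and the moment formula hold if $\alpha=1$ or all walks have odd length (Theorem 3.1).
- In every other case, they fail at the second moment (Proposition 3.2).
- The degree distribution theorem holds under its original hypothesis (Theorem 3.3). That hypothesis is satisfied precisely when all walks have odd length (Proposition 3.4), which answers a question in [4].

Proofs are in Appendix A, and assume no result of [4]. The entire proof of Theorem 3.1 is Section A.1.

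## 2. The size-biased model: Definition

A self-loop contributes two to the degree of its vertex, and to the corresponding diagonal entry of the adjacency matrix $A$. The degrees of a graph with $t$ edges thus sum to $2t$, as in [4]. **Simple random walk** moves from $u$ to $v$ with probability $A_{uv}/\deg(u)$.

> **Algorithm 1** (The model $\mathbf{RW}_{\rm SB}(\alpha,P)$). Given are $\alpha\in(0,1]$ and a law $P$ on $\mathbb N$. Let $G_1$ be one edge joining $v_1$ and $v_2$. To obtain $G_{t+1}$ from $G_t$:
>
> 1. Choose $V=v$ with probability $\deg_t(v)/2t$.
> 2. With probability $\alpha$, join $V$ to a new vertex.
> 3. Otherwise, run a simple random walk on $G_t$ from $V$, of independent length $K\sim P$, and join $V$ to its endpoint $V'$.

It does not matter below whether $0\in\mathbb N$. Vertices $v_1,v_2,\dots$ are numbered by arrival, and $S_j$ is the first time at which $v_j$ is present, so $S_1=S_2=1$. We write $S_{i:j}=(S_i,\dots,S_j)$ and
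$$\rho:=\frac{2}{2-\alpha},\qquad \beta:=\frac1\rho=1-\frac\alpha2 .$$
The symbol $\gamma_s$ denotes a gamma variable with shape $s$ and scale $1$, independent of the graphs. For $a\ge0$, set
$$c_s(a):=\frac{\Gamma(s)}{\Gamma(s+a)}=\frac1{\mathbb E[\gamma_s^{\,a}]}.$$

Call the model **loop-free** if $\alpha=1$ or $P$ is concentrated on the odd integers.

**Observation.** *A loop-free model almost surely creates no self-loop. In any other model, edge $S_j+1$ is a loop at $v_j$ with positive probability given $S_j$, for every $j$.*

Indeed, $G_1$ is bipartite, and this property is preserved by adding a leaf or joining the ends of an odd walk. If instead $\alpha<1$ and $P$ charges an even length, the walk may start at $v_j$ and move back and forth along one edge.

## 3. Asymptotic degree properties

### 3.1. The degree sequence

Let $\Sigma$ be the positive stable variable with $\mathbb E[e^{-\lambda\Sigma}]=e^{-\lambda^\beta}$. The law $\text{Mittag-Leffler}(\beta,\theta)$ is that of $\Sigma^{-\beta}$ under the probability measure reweighted in proportion to $\Sigma^{-\theta}$. Given the arrival times, take independent variables
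$$M_j\sim\text{Mittag-Leffler}(\beta,S_j-1),\qquad B_j\sim\text{Beta}(1,\rho(S_j-1)),$$
$$\psi_l\sim\text{Beta}(S_l,S_{l+1}-S_l),$$
where $\text{Beta}(a,0)$ is the point mass at $1$.

**Theorem 3.1** (Degree sequence). *Suppose $(G_t)\sim\mathbf{RW}_{\rm SB}(\alpha,P)$.*

*(i) For all $\alpha$ and $P$, there are finite random variables $\xi_1,\xi_2,\dots$ such that, for every $r$,*
$$t^{-1/\rho}\bigl(\deg_t(v_1),\dots,\deg_t(v_r)\bigr)\longrightarrow(\xi_1,\dots,\xi_r)\quad\text{almost surely.}\tag{1}$$
*This also holds conditionally on $S_{1:r}$, or on all arrival times.*

*(ii) Let the model be loop-free. Given $S_j=s$, the variable $\gamma_s^\beta\xi_j$ is standard exponential. For $j\ge1$ and $1\le i<j$,*
$$\xi_j\,\big|\,S_j\ \overset d=\ M_jB_j\,\big|\,S_j\ \overset d=\ \xi_i'\prod_{l=i}^{j-1}\psi_l^{1/\rho}\ \Big|\ S_{i:j},\tag{2}$$
*where $\xi_i'$ is an independent draw from $\mathcal L(\xi_i\mid S_i)$. For $j\ge2$, the law of $\xi_j$ is determined by its moments*
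$$\mathbb E[\xi_j^k]=\frac{\Gamma(k+1)\Gamma(j-1)}{\Gamma(j-1+\frac k\rho)}\,\alpha^{k/\rho}\,{}_2F_1\Bigl(1+\tfrac k\rho,\tfrac k\rho;\,j-1+\tfrac k\rho;\,1-\alpha\Bigr),\tag{3}$$
*and $\xi_1\overset d=\xi_2$.*

Statements (1)–(3) are those of [4, Theorem 3.4], with two conventions made explicit. The case $j=1$ is listed separately because (3) would contain $\Gamma(0)$. The variable $\xi_i'$ is written $\xi_i$ in [4]; it must be conditioned on $S_i$ alone, as the remark in Section A.2 shows.

### 3.2. The effect of self-loops

In [4], identities (2) and (3) are claimed for all parameters. The next result shows that the hypothesis in part (ii) cannot be weakened.

**Proposition 3.2.** *For all $\alpha$, $P$ and $j$, the laws $\mathcal L(\xi_j\mid S_j)$ and $\mathcal L(\xi_j)$ are determined by their moments, and*
$$\mathbb E[\xi_j^2\mid S_j]=\mathbb E[(M_jB_j)^2\mid S_j]+2\sum_{t>S_j}c_t(2\beta)\,\mathbb P\{\text{edge }t\text{ is a loop at }v_j\mid S_j\}.\tag{4}$$
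*If the model is not loop-free, both equalities in (2) fail, and so does (3) for $k=2$.*

For example, let $\alpha=1/2$ and let all walks have length two. The second edge is a loop at $v_2$ with probability $1/4$. Formula (3) predicts $\mathbb E[\xi_2^2]=2/\Gamma(5/2)$, but the first term of the sum in (4) already gives
$$\mathbb E[\xi_2^2]\ \ge\ \frac{2}{\Gamma(5/2)}+\frac{1}{2\,\Gamma(7/2)}=\frac{11}{10}\cdot\frac{2}{\Gamma(5/2)}.$$

The loop terms do appear in [4, Appendix A.3], as corrections to the factors of the random normalizing product. They are discarded there because they tend to zero. However, the early factors change the product by a random amount that persists in the limit.

### 3.3. The degree distribution

Let $m_{d,t}$ count the vertices of degree $d$ in $G_t$. Denote the sum of their return probabilities by
$$r_{d,t}:=\sum_{v:\,\deg_t(v)=d}\mathbb P\{V'=v\mid V=v,\,G_t\}.$$
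The hypothesis of [4, Theorem 3.3] is
$$r_{d,t}/m_{d,t}\longrightarrow0\quad\text{as }t\to\infty,\text{ for every }d\ge1.\tag{5}$$
We require this convergence only in probability, and set $0/0=0$.

**Theorem 3.3** (Degree distribution). *If (5) holds, then for every $d\ge1$,*
$$\frac{m_{d,t}}{\alpha t}\longrightarrow p_d:=\rho\,\frac{\Gamma(d)\Gamma(1+\rho)}{\Gamma(d+1+\rho)}$$
*in $L_2$, and hence in probability. The limit is a power law, $p_d\sim\rho\,\Gamma(1+\rho)\,d^{-1-\rho}$.*

Which laws $P$ satisfy (5) is left open in [4].

**Proposition 3.4.** *Condition (5) holds if and only if $P$ is concentrated on the odd integers.*

In particular, all of Theorem 3.1 holds under the hypothesis of Theorem 3.3.

### 3.4. Related work

Lemma 1 below, the first-moment martingale, and the moment comparisons in the last step of Section A.1 are from [4]. We prove them again here.

Embedding urns in continuous-time branching processes goes back to Athreya and Karlin [1]. Durrett and Schweinsberg [8] and Baur and Bertoin [3] obtain Mittag–Leffler limits for families in a Yule process with mutations, and for percolation clusters of recursive trees. The argument closest to our time change is the proof of Lemma 4 in Businger [6], who credits the result to [3]. It compares two Yule limits for the root cluster; later clusters are treated with an additional Pólya urn. We borrow that device, and avoid the urn by starting the population at size $s$. Related identities for the Yule–Simon model appear in [5].

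The proof of Theorem 3.3 is the mean-square argument of stochastic approximation [10]. It replaces both the recursion lemma and the concentration inequality of Chung and Lu [7] quoted in [4].

## 4. Discussion and open questions

The random walk influences the degree of a given vertex in only two ways:

- It preserves the size-biased distribution. This fixes the mean growth, and hence the exponent $1/\rho$, for every $P$.
- It may return to its starting point. This adds variance, by the amount given in (4).

Two questions remain for models that are not loop-free.

*1)* Is there an explicit description of $\mathcal L(\xi_j)$? By (4), it must account for return probabilities in the evolving graph.

*2)* What is the limiting degree distribution? By Proposition 3.4, Theorem 3.3 does not cover these models.

## Appendix A: Proofs

Let $\mathcal F_t=\sigma(G_1,\dots,G_t)$. For integers $t\ge1$ and fixed $a\ge0$,
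$$c_{t+1}(a)\Bigl(1+\frac at\Bigr)=c_t(a),\qquad c_t(a)\sim t^{-a}\ \ (t\to\infty),\qquad c_t(a)\le e.\tag{6}$$
The bound holds because $\mathbb E[\gamma_t^a]\ge\mathbb P\{\gamma_1\ge1\}=1/e$. We use two textbook facts.

- A law on $[0,\infty)$ with moments $O(C^kk!)$ is determined by them, since its moment generating function is finite near zero.
- A **Yule process** of rate $b$ counts a population in which nobody dies and each individual independently gives birth at rate $b$. If it starts from $n$ individuals and has size $Y_u$ at time $u$, then $e^{-bu}Y_u$ converges almost surely to a gamma variable of shape $n$ and scale $1$ [2, Chapter III]. Indeed, $e^{-bu}Y_u$ is a nonnegative martingale, and $Y_u$ is a sum of $n$ independent geometric variables of mean $e^{bu}$.

### A.1. Proof of Theorem 3.1

**Lemma 1.** *For each vertex $v$ of $G_t$,*
$$\mathbb E[\deg_{t+1}(v)-\deg_t(v)\mid\mathcal F_t]=\beta\deg_t(v)/t .$$

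*Proof.* The law of $V$ is stationary for the walk:
$$\sum_u\frac{\deg_t(u)}{2t}\,\frac{A_{uv}}{\deg_t(u)}=\frac{\deg_t(v)}{2t}.$$
Thus $V'$ has the same law as $V$, and the expected increment is $(1+(1-\alpha))\deg_t(v)/2t$. ∎

*Proof of Theorem 3.1.* Fix $j$, condition on the event $\{S_j=s\}\in\mathcal F_s$, and write $D_t=\deg_t(v_j)$ for $t\ge s$. Then $D_s=1$.

**Convergence.** By Lemma 1 and (6), $c_t(\beta)D_t$ is a nonnegative martingale. Hence $t^{-\beta}D_t$ has a finite almost sure limit $\xi_j$. Since $j$ and $s$ range over countable sets, (1) follows. An event of probability one almost surely has conditional probability one, which completes (i).

**Time change.** Let the model be loop-free. Then $D_t$ grows by zero or one, so Lemma 1 reads
$$\mathbb P\{D_{t+1}=D_t+1\mid\mathcal F_t\}=\beta D_t/t.\tag{7}$$
This determines the law of the process $(D_t)$, and we may realize it as follows.

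Start with $s$ individuals, one of them red, each giving birth at rate $1$. A child of a red parent is red with probability $\beta$, and no other child is red. The total size $N_u$ is a Yule process of rate $1$ started from $s$. The number $R_u$ of red individuals is a Yule process of rate $\beta$ started from $1$.

At each birth, the parent is uniform in the current population, independently of all birth times. The red count at population size $t$ therefore obeys (7), and this sequence of counts is independent of $N$. Take it as $(D_t)$. Then $R_u=D_{N_u}$, so
$$e^{-\beta u}R_u=\bigl(e^{-u}N_u\bigr)^\beta\cdot\frac{D_{N_u}}{N_u^{\beta}}.$$
As $u\to\infty$, the left side tends to a standard exponential variable. The right side tends to $\gamma_s^\beta\xi_j$, with independent factors. This is the first claim in (ii). Taking $k$-th moments,
$$\mathbb E[\xi_j^k\mid S_j=s]=k!\,c_s(k\beta).\tag{8}$$
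These moments are at most $e\,k!$, uniformly in $s$. Both $\mathcal L(\xi_j\mid S_j)$ and $\mathcal L(\xi_j)$ are thus determined by their moments.

**The formulas.** It remains to compare (8) with (2) and (3). For $q>0$, integrating the Laplace transform of $\Sigma$ against $\lambda^{q-1}/\Gamma(q)$ gives $\mathbb E[\Sigma^{-q}]=\Gamma(1+\rho q)/\Gamma(1+q)$. This also holds for $q=0$. With $b=1+\rho(s-1)$, it follows that
$$\mathbb E[M_j^k\mid S_j=s]=c_s(k\beta)\frac{\Gamma(b+k)}{\Gamma(b)},\qquad \mathbb E[B_j^k\mid S_j=s]=\frac{k!\,\Gamma(b)}{\Gamma(b+k)}.\tag{9}$$
The product is (8), which proves the first equality in (2). The second holds because the beta moments
$$\mathbb E[\psi_l^{k\beta}\mid S_{i:j}]=c_{S_{l+1}}(k\beta)\big/c_{S_l}(k\beta),\qquad i\le l<j,\tag{10}$$
telescope.

Finally, let $j\ge2$ and $a=k\beta$, and write $(x)_n=x(x+1)\cdots(x+n-1)$. The variable $S_j-(j-1)$ counts failures before the $(j-2)$-th success in Bernoulli$(\alpha)$ trials. Hence
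$$\begin{aligned}\mathbb E[c_{S_j}(a)]&=c_{j-1}(a)\,\alpha^{j-2}\sum_{n\ge0}\frac{(j-2)_n\,(j-1)_n}{(j-1+a)_n\;n!}(1-\alpha)^n\\&=c_{j-1}(a)\,\alpha^{a}\,{}_2F_1(1+a,a;\,j-1+a;\,1-\alpha).\end{aligned}\tag{11}$$
The last step is Euler's transformation
$${}_2F_1(x,y;w;z)=(1-z)^{w-x-y}\,{}_2F_1(w-x,w-y;w;z),\qquad |z|<1 .$$
Averaging (8) over $S_j$ now gives (3), and $\xi_1\overset d=\xi_2$ by symmetry. ∎

### A.2. Proof of Proposition 3.2

Condition again on $S_j=s$, now for arbitrary $\alpha$ and $P$. The increments of $D_t$ lie in $\{0,1,2\}$, and equal $2$ exactly when a loop is added at $v_j$.

The polynomial $f(d)=d(d+2)\cdots(d+2k-2)$ is convex on $[0,\infty)$, and $f(d+2)=f(d)(1+2k/d)$. Therefore $f(d+x)\le f(d)(1+kx/d)$ for $0\le x\le2$. By Lemma 1 and (6), $c_t(k\beta)f(D_t)$ is a supermartingale, so
$$c_t(k\beta)\,\mathbb E[D_t^k]\le c_s(k\beta)f(1)\le e\,2^kk!\,.$$
Thus $t^{-\beta}D_t$ is bounded in every $L_k$, and all its moments converge to those of $\xi_j$. These are at most $e\,2^kk!$ uniformly in $s$, which proves determinacy.

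Next, use the identity
$$(d+x)(d+x+1)=d(d+1)(1+2x/d)+x(x-1).$$
Its last term is $2$ for $x=2$, and vanishes for $x\in\{0,1\}$. Put $h_t=c_t(2\beta)\,\mathbb E[D_t(D_t+1)]$. Lemma 1 and (6) give
$$h_{t+1}=h_t+2c_{t+1}(2\beta)\,\mathbb P\{\text{edge }t+1\text{ is a loop at }v_j\}.$$
Here $h_t\to\mathbb E[\xi_j^2]$, and $h_s=2c_s(2\beta)=\mathbb E[(M_jB_j)^2]$ by (9). Summation yields (4).

If the model is not loop-free, the sum in (4) is positive for every vertex, by the Observation. Identities (9)–(11) hold regardless of loops. Hence both outer variables in (2) have a larger second moment than $M_jB_j$, and the left side of (3) exceeds the right for $k=2$. ∎

*Remark.* One cannot replace $\xi_i'$ in (2) by a draw from $\mathcal L(\xi_i\mid S_{i:j})$. Condition on $S_3=2$. Since the martingales $c_t(\beta)D_t$ are uniformly integrable, $\xi_2$ then has mean $\frac32c_2(\beta)$ and $\xi_3$ has mean $c_2(\beta)$. As $\mathbb E[\psi_2^\beta]=1/(1+\beta)$, the means in (2) would agree only for $\alpha=1$. In that case, arrival times are deterministic and the two readings coincide.

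### A.3. Proof of Theorem 3.3

Since $0\le r_{d,t}\le m_{d,t}\le2t$, condition (5) and bounded convergence give $\mathbb E[r_{d,t}]/t\to0$. Given $\mathcal F_t$, the next edge is a loop at a vertex of degree $d$ with probability
$$\ell_{d,t}=(1-\alpha)\,d\,r_{d,t}/2t,\qquad\text{and so}\quad\mathbb E[\ell_{d,t}]\to0 .$$
By Lemma 1, the expected number of vertices moving from degree $d$ to $d+1$ is $\beta d\,m_{d,t}/t-2\ell_{d,t}$. The expected number moving from $d$ to $d+2$ is $\ell_{d,t}$.

Set $X_{d,t}=m_{d,t}-\alpha p_dt$, and let all quantities with index $d\le0$ be zero. The definition of $p_d$ implies $(1+\beta d)p_d=\mathbb 1\{d=1\}+\beta(d-1)p_{d-1}$. A new vertex of degree one appears with probability $\alpha$, so
$$\mathbb E[X_{d,t+1}-X_{d,t}\mid\mathcal F_t]=-\frac{\beta d}{t}X_{d,t}+\varepsilon_t,$$
where
$$\varepsilon_t=\frac{\beta(d-1)}{t}X_{d-1,t}+\ell_{d,t}-2\ell_{d-1,t}+\ell_{d-2,t}.$$

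We show $\mathbb E[X_{d,t}^2]=o(t^2)$ by induction on $d$, the case $d=0$ being trivial. The induction hypothesis gives $\mathbb E|\varepsilon_t|\to0$. Moreover, $|X_{d,t}|\le2t$ and $|X_{d,t+1}-X_{d,t}|\le3$. Expanding the square and dropping the nonpositive term $-2\beta dX_{d,t}^2/t$,
$$\mathbb E[X_{d,t+1}^2]-\mathbb E[X_{d,t}^2]\le4t\,\mathbb E|\varepsilon_t|+9=o(t).$$
Summing over $t$ completes the induction. The asymptotics of $p_d$ follow from (6). ∎

### A.4. Proof of Proposition 3.4

If all walks have odd length, the graphs are bipartite and $r_{d,t}=0$.

Conversely, suppose (5) holds and $P\{2n\}>0$ for some $n$. Since $p_d=\rho\int_0^1x^\rho(1-x)^{d-1}dx$, we have $\alpha\sum_dd\,p_d=\alpha\rho/(\rho-1)=2$. Choose $b$ with $\alpha\sum_{d\le b}d\,p_d>3/2$.

By Theorem 3.3, with probability tending to one, fewer than $t/2$ edge ends lie at vertices of degree above $b$. At least $t/2$ edges then have both ends at vertices of degree at most $b$, and these edges cover at least $t/b$ vertices. From each such vertex, the walk returns with probability at least $P\{2n\}b^{-2n}$, by crossing one of these edges repeatedly. Thus
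$$\sum_{d\le b}r_{d,t}\ge P\{2n\}\,b^{-2n-1}\,t$$
with probability tending to one. This contradicts $\mathbb E[r_{d,t}]/t\to0$. ∎
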